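# Disjoint Mechanisms Remain Identifiable Behind an Unknown Renderer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concept discovery seeks coordinates of an embedding space that match the components from which the data were generated. Leemann et al. proved that this is possible without distributional assumptions when the components act on disjoint pixels. We require disjointness only in a hidden layer, which an unknown nonlinear renderer, such as a neural network, may mix into every pixel. We attach to each component an invariant, its *richness*. With $m$ hidden features and renderers of size $n$, every component of richness above $3n+2m^2$ is identified. The encoder may be nonlinear and arbitrary off the data manifold, and $K+1$ pixels can suffice for $K$ components. For analytic generators and renderers of unrestricted finite size, a component is locally identifiable if and only if its richness is infinite. Our main theorem treats rich and pixel-disjoint components together and contains the theorem of Leemann et al. as a special case.

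## 1 Introduction

Conceptual explanations describe an encoder through coordinates that each follow one component of an image. Since components are often correlated, guarantees for finding these coordinates should not depend on their distribution. Leemann et al. [1, Theorem 3.2] gave such a guarantee under three assumptions: the components act on disjoint pixels (disjoint mechanisms, DMA), the encoder mixes them linearly, and the de-mixed encoder has minimal total variation. Any de-mixing with disjoint attributions then recovers the components up to permutation and scale.

Disjointness in pixel space is easily lost through blur, transparency or shared lighting. Later theorems tolerate certain overlaps, but they still prescribe a pattern in the derivatives of the generator, such as zeros or orthogonality. These patterns do not survive general nonlinear processing of the image.

We show that disjoint mechanisms leave another trace, which does survive. A renderer of bounded size contributes only boundedly many algebraically independent functions to the data. A sufficiently varied mechanism contributes more, and a model can reproduce the excess only by devoting one coordinate to that component.

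Our contributions are as follows. (1) We prove identifiability behind an unknown renderer, with an explicit threshold and no genericity assumption. (2) We prove a converse, which gives an exact characterization for analytic generators. (3) We combine the new trace with pixel-disjointness in a theorem that strictly extends that of [1]. (4) We extend the argument to multi-dimensional objects with soft occlusion. (5) For linear embeddings, we characterize the concept directions without fitting a renderer.

## 2 Related work

**Post-hoc concept discovery.** The published version of [1] adds a guarantee for orthogonal Jacobian columns whose length ratios vary [2]. Zheng et al. [3] resolve an orthogonal mixture when the columns have pairwise distinct supports and satisfy a no-cancellation condition. We allow every column to have full support and no two columns to be orthogonal.

**Disentanglement through structured decoders.** Brady et al. [4] treat pixel-disjoint blocks with nonlinear encoders. Lachapelle et al. [5] treat additive decoders, possibly followed by a *known* bijection. Their condition needs at least $2K$ pixels, and they note that masked decoders fall outside their model. Interaction asymmetry [6] adds polynomial cross terms. Matthes et al. [7] unify these results with sparsity conditions such as those of [8]. Our renderer is unknown and may create interactions of all orders.

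**Other identifiability results.** Nguyen and Fu [9] allow dense Jacobians if at least $2K$ pixel gradients are sufficiently scattered around the origin. Orthogonal Jacobians are studied in [10, 11]. Kivva et al. [12] allow unknown piecewise affine networks but constrain the latent distribution. We know of no earlier distribution-free characterization for an unknown nonlinear renderer. Appendix A credits the mathematical ideas we build on.

## 3 Identifiability behind an unknown renderer

We first define the model (Sec. 3.1). We then show when a renderer can hide a component (Sec. 3.2) and when it cannot (Sec. 3.3), before turning to objects (Sec. 3.4).

### 3.1 Problem formalization

Let $K\ge2$, let $\mathcal Z\subset\mathbb R^K$ be open and convex, and let the differentiable map $g:\mathcal Z\to\mathbb R^L$ generate the images. A *candidate* is a differentiable encoder $f'$ such that $h=f'\circ g:\mathcal Z\to\mathbb R^K$ is $C^1$ with invertible Jacobian. In particular, $J_g$ has rank $K$, which we assume throughout.

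Near a point $z^\circ$, the candidate's *decoder* $\tilde g=g\circ h^{-1}$ maps the codes $y=h(z)$ back to images. It depends only on the candidate and the data manifold, so the distribution on that manifold plays no role. The candidate is *disentangled* if $h_j(z)=\varphi_j(z_{\pi(j)})$ for a permutation $\pi$.

The *linear setting* of [1] is the case $f'=Hf$, where $f\circ g=D$ and $H,D$ are invertible matrices. Disentanglement then means $HD=PS$, with $P$ a permutation matrix and $S$ diagonal.

We identify smooth functions with their Taylor series at the point under consideration. The *transcendence degree* of a family over a field $C$ is the supremum of the numbers of its members that satisfy no nonzero polynomial equation over $C$.

**Definition 3.1 (Size).** The size of a smooth map $\Phi$ at a point is the transcendence degree over $\mathbb R$ of its inputs, its outputs, and all partial derivatives of its outputs.

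A polynomial or rational map of any degree has size equal to its number of inputs. This covers blur, multiplicative lighting and alpha compositing. Each exp, log, sine, tanh, softplus or GELU unit in a network adds at most two, whatever the weights. For example, adjoining $e^a$ and $\log(1+e^a)$ to a field that contains $a$ and is closed under differentiation gives another such field.

**Definition 3.2 (Rendered mechanisms).** For $m\ge1$, the generator $g$ is *$(m,n)$-rendered* at $z^\circ$ if, near $z^\circ$,
$$g(z)=\Phi\big(z,\gamma(z)\big),\qquad \gamma(z)=\big(\gamma_i(z_{\kappa(i)})\big)_i .$$
Here there are at most $m$ smooth scalar *features* $\gamma_i$, each depending on one component $\kappa(i)$. The smooth *renderer* $\Phi(z,u)$ has size at most $n$ at $(z^\circ,\gamma(z^\circ))$.

Every smooth DMA generator is rendered, with its pixels as features (Appendix B.4). We will ask that a candidate's decoder be rendered too. Its renderer and features need not be related to the true ones.

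### 3.2 Components of finite richness can be hidden

Choose a set $I$ of $K$ pixels such that $g_I$ is locally invertible at $z^\circ$. Then $g=U\circ g_I$ for a smooth map $U$ that describes the data manifold as a graph. We call the functions $(\partial^\alpha U_l)\circ g_I$, for all pixels $l$ and multi-indices $\alpha$, the *jets* of the manifold.

Let $F$ be the fraction field of $\mathbb R[[z-z^\circ]]$, and let $C_k=\{a\in F:\partial_ka=0\}$ be the subfield of elements that do not depend on $z_k$.

**Definition 3.3 (Richness).** The richness $\rho_k\in\mathbb N\cup\{\infty\}$ of component $k$ at $z^\circ$ is the transcendence degree of the jets over $C_k$. Its linear richness $\rho_k^{\rm lin}$ is the same quantity for the map $z\mapsto(z,g(z))$, whose jets generate the same field as $z$ and all $\partial^\alpha g_l$.

Richness counts the algebraically independent quantities that vary with $z_k$. It does not depend on $I$ or on a choice of renderer, and $\rho_k^{\rm lin}\ge\rho_k$ (Appendix B.1).

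Let $\mathbf e_k$ be the $k$-th unit vector. We say that $h$ *recovers component $k$* at a point if some row of $J_h$ there is a multiple of $\mathbf e_k^\top$.

**Theorem 3.1 (Non-identifiability at finite richness).** Let $g$ be $(m,n)$-rendered at $z^\circ$ with real analytic renderer and features, and let $\rho_k<\infty$. Then there are points $z^*$ arbitrarily close to $z^\circ$ and candidates defined near $g(z^*)$ such that the decoder is $(m,n')$-rendered at $h(z^*)$ for some finite $n'$, but $h$ does not recover component $k$ at $z^*$. If $\rho_k^{\rm lin}<\infty$, then $h$ can be chosen linear.

*Proof idea.* We replace the features of component $k$ by solutions of algebraic differential equations without moving the data manifold. The new features can be absorbed into the renderer. See Appendix B.2.

### 3.3 Rich or disjoint mechanisms ensure identifiability

Hiding a component requires a large enough model. The next theorem bounds how much a model of given size can hide.

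**Theorem 3.2 (Recovery of a rich component).** Let $g$ and $\tilde g$ be $(m,n)$-rendered at $z^\circ$ and $h(z^\circ)$, respectively. If
$$\rho_k>3n+2m^2, \tag{1}$$
then $h$ recovers component $k$ at $z^\circ$. For linear $h$, it suffices that $\rho_k^{\rm lin}$ satisfies (1).

*Proof idea.* Otherwise, some direction $X$ changes every code but leaves $z_k$ fixed. The candidate's representation shows that the $X$-derivatives of low-order jets account for all but boundedly many independent jets. In the true representation, these derivatives involve only boundedly many derivatives of the features of $z_k$. See Appendix B.3.

Call component $k$ *identifiable near $z^\circ$* if, at every point of some neighbourhood of $z^\circ$, it is recovered by every local candidate whose decoder is rendered there, with any finite $m$ and $n$.

**Corollary 3.1 (Exact characterization).** Let $g$ be rendered at $z^\circ$ with analytic renderer and features. Component $k$ is identifiable near $z^\circ$ if and only if $\rho_k=\infty$. Among candidates with linear $h$, it is identifiable near $z^\circ$ if and only if $\rho_k^{\rm lin}=\infty$.

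Components of low richness can still be found if we also reward disjointness. Call a component *isolated* at a point if the support of its Jacobian column meets the support of no other column. Our main theorem uses both traces.

**Theorem 3.3 (Identifiability under rich or disjoint mechanisms).** Let $O$ be the set of components of $g$ that are not isolated at $z^\circ$. If $O\ne\emptyset$, assume that $g$ and $\tilde g$ are $(m,n)$-rendered at $z^\circ$ and $h(z^\circ)$, and that (1) holds for every $k\in O$. In the linear setting, $\rho_k^{\rm lin}$ may replace $\rho_k$.

Then $\tilde g$ has at most as many isolated components at $h(z^\circ)$ as $g$ has at $z^\circ$. Equality holds if and only if $J_h(z^\circ)=PS$.

If the hypotheses and equality hold on a dense subset of $\mathcal Z$, or at one point in the linear setting, then the candidate is disentangled.

*Proof idea.* Theorem 3.2 determines one row of $J_h$ for each component in $O$. The isolated columns determine the remaining rows. See Appendix B.4.

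Thus it suffices to maximize the number of isolated components among rendered candidates. If $g$ has none, every rendered candidate is already disentangled.

**The theorem of [1] is the linear case with $O=\emptyset$.** By the transfer lemma of [1], minimal total variation places the rows of $V=HJ_f$ in the column space of $J_g$. Since $VJ_{\tilde g}=\mathrm{Id}$, we get $J_{\tilde g}=V^\top(VV^\top)^{-1}$. If the rows of $V$ are disjoint, all components of $\tilde g$ are isolated, and Theorem 3.3 gives $HD=PS$.

Two notions help to verify (1). Features are *free of order $r$* if their variables and their derivatives of orders $0,\dots,r$ are jointly algebraically independent over $\mathbb R$. Feature $i$ is *visible* if, at $z^\circ$, the vector $\partial\Phi/\partial u_i$ is outside the column space of $J_g$.

**Proposition 3.1 (Conditions for richness).** Let $g$ be $(m,n)$-rendered at $z^\circ$.

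1. If the Taylor series of a single pixel traversal $t\mapsto g_l(z^\circ+t\mathbf e_k)$ satisfies no algebraic differential equation of order at most $r$, then $\rho_k^{\rm lin}>r$.
2. If the features of component $k$ are free of order $r$ and one is visible, then $\rho_k\ge r+1-n$. Hence $r\ge4n+2m^2$ implies (1).
3. Features $\gamma_i(t)=\sum_{q=0}^r c_{iq}e^{\mu_{iq}t}$ of one component are free of order $r$ if all $c_{iq}\ne0$ and the rates $\mu_{iq}$ are linearly independent over $\mathbb Q$.
4. Features whose Taylor coefficients are independent random variables with densities are almost surely free of all orders. This also holds for features of several variables.

The proof is in Appendix B.5.

**Example.** Let $A\in\mathbb R^{(K+1)\times(K+1)}$ be invertible with positive entries, and set
$$g(z)=A\Big(z_1,\dots,z_K,\ \prod_k\gamma_k(z_k)\Big)^\top .$$
Fix any $m\ge K$ and $n\ge2K$. Choose each $\gamma_k$ as in part 3, with positive coefficients and rates and $r=4n+2m^2$. All features are visible, so every candidate with an $(m,n)$-rendered decoder is disentangled.

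Here $J_g$ has only positive entries, mixed derivatives of every order are nonzero, and $L=K+1$. The support, orthogonality, interaction and scattering conditions of [1–11] therefore fail. For nonlinear candidates, $K+1$ pixels are also needed for such an example: when $L=K$, the pixels themselves are codes with the identity as decoder.

### 3.4 Objects remain identifiable under soft occlusion

Partition the components into blocks. Call $g$ *block-rendered* if Definition 3.2 holds for some finite $m,n$, with each feature depending on one block. The candidate may use any partition of its codes.

**Theorem 3.4 (Identifiability of objects).** Let $g$ and $\tilde g$ be block-rendered at $z^\circ$ and $h(z^\circ)$. Let the features of $g$ be jointly free of all orders, and let every true block have a visible feature. Then each block of rows of $J_h(z^\circ)$ spans the coordinate subspace of a union of true blocks. If the candidate has at least as many blocks as $g$, each union is a single block.

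*Proof idea.* A finite-generation argument replaces the explicit count in Theorem 3.2. See Appendix B.6.

For example, a masked decoder has pixels
$$g_l(z)=\frac{\sum_B a_{Bl}(z_B)\,c_{Bl}(z_B)}{\sum_B a_{Bl}(z_B)},\qquad a_{Bl}>0 .$$
Its renderer is rational, and the feature $c_{Bl}$ moves only pixel $l$. If $L>K$, some pixel direction is not tangent to the manifold, so every object has a visible feature. The theorem thus applies almost surely to features as in Proposition 3.1(4).

## 4 Post-hoc discovery without fitting a renderer

In the linear setting, the concept directions can be described one at a time. Let $G=g\circ D^{-1}$ map embeddings $e$ to images, and let $\lambda\ne0$ be a row vector. Consider the field generated over $\mathbb R$ by $e$ and all functions
$$X_1\cdots X_s\,\partial^\alpha G_l,\qquad s\ge0,\quad|\alpha|<m,$$
where the $X_i$ are derivatives along constant directions in $\ker\lambda$. Let $\tau(\lambda)$ be the transcendence degree over this field of all partial derivatives of $G$, expanded at $Dz^\circ$.

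**Proposition 4.1 (Concept directions).** Let $g$ be $(m,n)$-rendered at $z^\circ$, and let every $\rho_k^{\rm lin}$ satisfy (1). Then $\tau(\lambda)>n+m^2$ if and only if $\lambda$ is a multiple of a row of $D^{-1}$.

The proof is in Appendix B.7. If $f$ is smooth and its gradients are tangent to the data manifold, as under minimal total variation, then $J_G(e)=J_f(G(e))^+$. Repeated differentiation recovers the Taylor series of $G$ from that of $f$. In this case the criterion depends only on the encoder's derivatives at a single image.

## 5 Discussion and conclusion

**An ICA perspective.** In linear ICA, Gaussian sources are the obstruction to identifiability [13]. By Corollary 3.1, components of finite richness play this role for rendered mechanisms, with no reference to a distribution.

**Limitations.** Our results concern exact data. We give neither a stability bound nor an efficient algorithm. They also do not contain all results of Sec. 2. For instance, [5] covers overlapping polynomial mechanisms, whose richness is at most one. The converse is local and assumes analyticity.

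The linear dependence on $n$ in (1) is unavoidable. With rationally independent rates, the map $(z_1,z_2,\sum_{q=1}^{n-2}e^{\mu_qz_1})$ has size $n$ in every linear coordinate system and has $\rho_1=n-1$. We do not know whether the quadratic dependence on $m$ is needed.

**Conclusion.** Mechanisms need not be disjoint in the image to be identifiable. Disjointness before rendering suffices, provided that the overlapping components are rich relative to the size of the model.

## References

[1] T. Leemann, M. Kirchhof, Y. Rong, E. Kasneci, G. Kasneci. Disentangling embedding spaces with minimal distributional assumptions. arXiv:2206.13872, preprint version, 2022.

[2] T. Leemann, M. Kirchhof, Y. Rong, E. Kasneci, G. Kasneci. When are post-hoc conceptual explanations identifiable? *UAI*, 2023.

[3] Y. Zheng, D. Klindt, R. Balestriero, B. Schölkopf. DSReg: Provably recovering individual world latents without reconstruction. arXiv:2610.09457, 2026.

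[4] J. Brady, R. Zimmermann, Y. Sharma, B. Schölkopf, J. von Kügelgen, W. Brendel. Provably learning object-centric representations. *ICML*, 2023.

[5] S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

[6] J. Brady, J. von Kügelgen, S. Lachapelle, S. Buchholz, T. Kipf, W. Brendel. Interaction asymmetry: A general principle for learning composable abstractions. *ICLR*, 2025.

[7] S. Matthes, Z. Han, H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.

[8] Y. Zheng, I. Ng, K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022.

[9] H.-S. Nguyen, X. Fu. Diverse influence component analysis: A geometric approach to nonlinear mixture identifiability. arXiv:2510.17040, 2025.

[10] L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf, M. Besserve. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.

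[11] M. C. Simon, P. Frossard, C. De Vleeschouwer. Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.

[12] B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.

[13] P. Comon. Independent component analysis, a new concept? *Signal Processing* 36, 1994.

[14] A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8, 1920.

[15] J. Little. Translation manifolds and the converse of Abel's theorem. *Compositio Math.* 49, 1983.

[16] J. V. Pereira, L. Pirio. *An Invitation to Web Geometry*. arXiv:1107.0595.

[17] J. Johnson. Kähler differentials and differential algebra. *Ann. of Math.* 89, 1969.

[18] M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.* 65, 1976.

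[19] M. Kashiwara. *D-modules and Microlocal Calculus*. AMS, 2003.

[20] M. van der Put, M. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.

[21] D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[22] J. McConnell, J. Robson. *Noncommutative Noetherian Rings*. AMS, 2001.

## A Additional related work

**Superpositions and webs.** Hilbert and Ostrowski [14] used algebraic differential equations to obstruct superpositions of functions of few variables. The Lie–Wirtinger theorem [15] shows that a nondegenerate hypersurface with two additive parametrizations comes from an algebraic curve. It is the classical instance of our principle that two representations force the mechanisms to be special. Our quadratic count is in the spirit of Bol's bound on the rank of a web [16].

**Differential algebra.** Linearizing differential fields by Kähler differentials follows Johnson [17]. Lemma B.2 is a quantitative form, for our modules, of the finiteness of non-characteristic restrictions of $D$-modules [19]. Appendix B.6 uses the qualitative form of this idea. The Taylor homomorphism in Appendix B.2 is also standard.

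## B Proofs

### B.1 Preliminaries

We use three standard facts.

* **Wronskians** [20]. Elements of a differential field are linearly dependent over its constants exactly when their Wronskian vanishes.
* **Differentials** [18, 21]. For fields $C\subset F$ of characteristic zero, let $d:F\to\Omega_{F/C}$ be the universal $C$-derivation. The transcendence degree of a family over $C$ is the dimension of the $F$-span of its differentials. A derivation $\partial$ of $F$ that preserves $C$ acts additively on $\Omega_{F/C}$ by $\partial(a\,db)=(\partial a)\,db+a\,d(\partial b)$.
* **Operator rings** [22]. The ring $F[X_1,\dots,X_p]$ of differential operators in commuting derivations is a left Noetherian domain. The torsion elements of a left module form a submodule. Rank, the maximal number of independent elements, is additive, is attained within any generating set, and vanishes exactly for torsion modules.

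The jets generate the smallest field that contains $\mathbb R$ and all $g_l$ and is closed under differentiation in the coordinates $g_I$. The derivatives for another choice of $I$ are combinations of these with coefficients in the same field. Hence the field does not depend on $I$. It lies in the field generated by the $\partial^\alpha g_l$, so $\rho_k\le\rho_k^{\rm lin}$.

Substitution preserves polynomial relations. Thus, if $\Phi$ has size at most $n$ at $w(z^\circ)$, the entries of $w$ and of all $(\partial^\beta\Phi)(w)$ have transcendence degree at most $n$. Also, $n\ge K$.

If $h$ is linear, passing from $g$ to $(z,g)$ only appends linear outputs to both renderers and preserves their sizes. The statements about $\rho_k^{\rm lin}$ follow by applying the arguments below to this map.

**Lemma B.1.** (a) Power series whose restrictions to the line $z^\circ+\mathbb R\mathbf e_k$ are algebraically independent over $\mathbb R$ are algebraically independent over $C_k$. (b) For analytic functions on a connected open set, algebraic independence over $C_k$ does not depend on the base point.

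*Proof.* Independence over $C_k$ means that every Wronskian in $z_k$ of finitely many distinct monomials in the functions is nonzero. Wronskians commute with restriction to the line, which gives (a). The identity theorem gives (b). ∎

### B.2 Theorem 3.1 (non-identifiability)

Take $k=1$ and write $z=(t,z')$. On a small interval around $z_1^\circ$, set
$$w(t)=\big(t,z'^\circ,\gamma(t,z'^\circ)\big),\qquad x(t)=g_I(t,z'^\circ).$$
Let $\mathcal L$ be the field of meromorphic functions generated over $\mathbb R$ by the entries of $w$, all $(\partial^\beta\Phi)(w)$ and all $(\partial^\alpha U)(x)$. By finite size and Lemma B.1(a), it has a finite transcendence basis $b=(b_0,\dots,b_q)$, with $b_0=t$.

**(1) Derivations that respect the chain rule.** An $\mathbb R$-derivation $\delta$ from $\mathcal L$ to the meromorphic functions is determined by the values $\delta b_j$, which can be chosen freely. We have $\delta a=\sum_j(\partial a/\partial b_j)\,\delta b_j$ with $\partial a/\partial b_j\in\mathcal L$. Impose
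$$\delta t=1,\qquad \delta\big(\Psi(v)\big)=\sum_i(\partial_i\Psi)(v)\,\delta v_i \tag{2}$$
for all pairs $(\Psi,v)=(\partial^\beta\Phi_l,w)$ and $(\partial^\alpha U_l,x)$.

This is an affine system over $\mathcal L$ in finitely many unknowns, and $d/dt$ solves it. By linear algebra, there are derivations $\delta_0,\dots,\delta_p:\mathcal L\to\mathcal L$ such that its solutions are exactly the combinations $\delta_0+\sum_{i\ge1}c_i\delta_i$. Let $c_i(t)$ be meromorphic coefficients representing $d/dt$.

Close the generators of $\mathcal L$ and the $b_j$ under all $\delta_i$. This gives a countable set, which generates an $\mathbb R$-algebra $\mathcal A\subset\mathcal L$. For each $a$ in the set, let $P_a(b,a)=0$ be its minimal equation with denominators cleared. The function $(\partial P_a/\partial a)(b,a)$ is nonzero. Choose $t^*$ outside the countable set where one of these functions vanishes, or where some $a$ or $c_i$ has a pole. Then $t^*$ can be arbitrarily close to $z_1^\circ$. Set
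$$z^*=(t^*,z'^\circ),\qquad \delta=\delta_0+\sum_{i\ge1}c_i(t^*)\,\delta_i .$$
This derivation preserves $\mathcal A$ and satisfies (2).

**(2) New features.** For $a\in\mathcal A$, define
$$\sigma a=\sum_{s\ge0}\frac{(\delta^sa)(t^*)}{s!}\,(t-t^*)^s .$$
The map $\sigma$ is an $\mathbb R$-algebra homomorphism with $\sigma t=t$ and $(\sigma a)'=\sigma(\delta a)$. Moreover, $\sigma a$ and $a$ agree to first order at $t^*$.

These series converge. For each generator $a$, the implicit function theorem solves $P_a=0$ as $a=A_a(b)$, with $A_a$ analytic near $b(t^*)$. Uniqueness of the formal solution gives $\sigma a=A_a(\sigma b)$. Hence $(\sigma b)'=\sigma(\delta b)$ is an analytic ordinary differential equation for $\sigma b$. So $\sigma b$ converges, and therefore every $\sigma a$ does.

We also have
$$\sigma\big(\Psi(v)\big)=\Psi(\sigma v) \tag{3}$$
for every pair in (2). Indeed, the differences $\Delta_\Psi$ of the two sides vanish at $t^*$ and satisfy $\Delta_\Psi'=\sum_i\Delta_{\partial_i\Psi}\,(\sigma v_i)'$. By induction, they all vanish to every order.

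Define $g^*$ by replacing each feature $\gamma_i$ of component 1 by $\sigma\gamma_i$.

**(3) The manifold is unchanged.** Take any $z'$-derivative of the identity $g-U\circ g_I=0$ and evaluate it at $z'=z'^\circ$. The result is a polynomial identity in the $(\partial^\beta\Phi)(w)$ and $(\partial^\alpha U)(x)$. Its coefficients are real numbers that involve only the features of the other components. By (3), applying $\sigma$ gives the corresponding identity for $g^*$.

Analyticity now yields $g^*=U\circ g_I^*$ near $z^*$. Hence $g^*=g\circ\psi$ with $\psi=g_I^{-1}\circ g_I^*$. Since the old and new features agree to first order, $\psi(z^*)=z^*$ and $J_\psi(z^*)=\mathrm{Id}$.

**(4) An entangled candidate.** All derivatives of the new features lie in $\sigma(\mathcal A)$, which has transcendence degree at most $q+1$. By analyticity, $\Phi$ still has size at most $n$ at $w(t^*)$. Substituting the new features into $\Phi$ therefore gives a renderer for $g^*$ of size at most $n+q+1$ that needs no feature of $z_1$.

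Let $\Lambda z=(z_1+z_2,z_2,\dots,z_K)$ and $h=\Lambda\circ\psi^{-1}$. This map comes from the local encoder $x\mapsto h(g_I^{-1}(x_I))$. Its decoder $g^*\circ\Lambda^{-1}$ is rendered, and no row of $J_h(z^*)=\Lambda$ is a multiple of $\mathbf e_1^\top$.

For the map $(z,g)$, take $I$ to be the first $K$ coordinates. Then $\psi$ is the identity and $h=\Lambda$ is linear. ∎

### B.3 Theorem 3.2 and Corollary 3.1 (recovery of rich components)

Locally, $h=\tilde g_I^{-1}\circ g_I$ is smooth. Let $C$ be $\mathbb R$ or $C_k$. The derivations $\partial_1,\dots,\partial_K$ preserve $C$ and act as commuting operators on $\Omega=\Omega_{F/C}$. Spans and dimensions are over $F$. A subspace is *stable* if all $\partial_j$ preserve it.

For a tuple $v$ of power series and a power series $\Psi$ centred at $v(z^\circ)$, put
$$\theta[\Psi;v]=d\big(\Psi(v)\big)-\sum_i(\partial_i\Psi)(v)\,dv_i .$$
This need not vanish, because $d$ respects only algebraic relations. The product rule and the symmetry of second derivatives give
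$$\partial_j\theta[\Psi;v]=\sum_i(\partial_jv_i)\,\theta[\partial_i\Psi;v]. \tag{4}$$

**(1) The manifold.** Put $x=g_I$ and $\omega_l=\theta[U_l;x]$. Define
$$W_r=\operatorname{span}\{\partial^\alpha\omega_l:\ l\le L,\ |\alpha|\le r\},\qquad W=\bigcup_rW_r .$$
Since $J_x$ is invertible, (4) shows that $W$ is spanned by all $\theta[\partial^\alpha U_l;x]$. Hence $W+\operatorname{span}\{dx_a\}$ is the span of the differentials of the jets. For $C=C_k$, this gives
$$\dim W\le\rho_k\le K+\dim W. \tag{5}$$

**(2) The two representations.** Let $w=(z,\gamma(z))$ and $E=\operatorname{span}\{\theta[\partial^\beta\Phi_l;w]\}$. This space is stable by (4), and $\dim E\le n$. Put $\theta_i^s=\theta[\gamma_i^{(s)};z_{\kappa(i)}]$. The chain rule gives
$$dg=\theta[\Phi;w]+J_g\,dz+\sum_i\frac{\partial\Phi}{\partial u_i}(w)\,\theta_i^0 .$$
The row vector $\nu_l=\mathbf e_l^\top-\sum_{a\in I}(\partial_aU_l)(x)\,\mathbf e_a^\top$ satisfies $\nu_l\,dg=\omega_l$ and $\nu_lJ_g=0$. Therefore
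$$\omega_l\equiv\sum_ib_{li}\,\theta_i^0\pmod E,\qquad b_{li}=\nu_l\frac{\partial\Phi}{\partial u_i}(w). \tag{6}$$
Since also $\nu_lJ_{\tilde g}=0$, the same computation applies to the candidate. It gives a stable space $\tilde E$ of dimension at most $n$ and elements $\tilde\theta_i^s$ with
$$\omega_l\equiv\sum_i\tilde b_{li}\,\tilde\theta_i^0\pmod{\tilde E},\qquad \partial_j\tilde\theta_i^s=(\partial_jy_{\tilde\kappa(i)})\,\tilde\theta_i^{s+1}. \tag{7}$$

**(3) The count.**

**Lemma B.2.** Let $X$ be a constant linear combination of the $\partial_j$ such that $Xy_j\ne0$ for every $j$, and let $R=F[X]$. Then
$$\dim\big(W/RW_{m-1}\big)\le n+m(m-1).$$

*Proof.* The $\tilde\theta_i^s$ may be dependent, so we first count in a space without relations. Let $N$ have basis $t_i^s$, where $s\ge0$ and $i$ ranges over the candidate's features. Define
$$\partial_jt_i^s=(\partial_jy_{\tilde\kappa(i)})\,t_i^{s+1}$$
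and extend by the product rule. These operators commute. Let $N_r$ be the span of the $t_i^s$ with $s\le r$, and let $N_{-1}=0$. Then $X$ induces an invertible diagonal map $N_r/N_{r-1}\to N_{r+1}/N_r$. In particular, $N$ is a free $R$-module of rank at most $m$.

Set $v_l=\sum_i\tilde b_{li}t_i^0$, and let
$$V_r=\operatorname{span}\{\partial^\alpha v_l:|\alpha|\le r\}\subset N_r,\qquad V=\bigcup_rV_r .$$
Write $p\le m$ for the rank of $V$ over $R$, and $p_r$ for the rank of $RV_r$.

*We claim that $p_{m-1}=p$.* Suppose that $p_r=p_{r+1}$, and let $V'\subset V$ be the preimage of the torsion submodule of $V/RV_r$. Then $RV_{r+1}\subset V'$, and $V/V'$ is torsion-free. For $v\in V'$, choose $0\ne Q\in R$ with $Qv\in RV_r$. Since $X$ commutes with $\partial_j$, we have $\partial_jQ=Q\partial_j+Q_j$, where $Q_j\in R$ is obtained by differentiating the coefficients. The same rule shows that $\partial_j(RV_r)\subset RV_{r+1}$. Thus
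$$Q\,\partial_jv=\partial_j(Qv)-Q_jv\in V',$$
and hence $\partial_jv\in V'$. So $V'$ is stable and contains every $v_l$, which gives $V'=V$ and $p_r=p$. The ranks therefore increase strictly until they reach $p$. Since $p_0\ge1$ unless $V=0$, the claim follows.

*We claim that $\dim V_r\le p(r+1)$.* Elements of $V\cap N_s$ that are $F$-independent modulo $N_{s-1}$ are $R$-independent. To see this, take a nontrivial relation of highest degree $q$ in $X$ and reduce it modulo $N_{s+q-1}$. The map induced by $X^q$ is invertible, so all coefficients of $X^q$ vanish, a contradiction. Thus each quotient $(V\cap N_s)/(V\cap N_{s-1})$ has dimension at most $p$. Summing over $s\le r$ proves the claim.

By the first claim, $V_{m-1}$ contains $p$ elements that are independent over $R$. For $r\ge m-1$, applying $X^0,\dots,X^{r-m+1}$ to them gives $p(r-m+2)$ elements of $V_r\cap RV_{m-1}$ that are independent over $F$. By the second claim, this intersection has codimension at most $p(m-1)$ in $V_r$. Letting $r$ grow gives $\dim(V/RV_{m-1})\le m(m-1)$.

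Finally, the linear map $N\to\Omega/\tilde E$ given by $t_i^s\mapsto\tilde\theta_i^s$ commutes with all $\partial_j$. By (7), it sends $v_l$ to the class of $\omega_l$. Hence $(W+\tilde E)/(RW_{m-1}+\tilde E)$ has dimension at most $m(m-1)$. Adding $\dim\tilde E\le n$ proves the lemma. ∎

**(4) Proof of Theorem 3.2.** Suppose that every row of $J_h(z^\circ)$ has a nonzero entry outside column $k$. Avoiding finitely many hyperplanes, choose $X=\sum_{j\ne k}c_j\partial_j$ with $(Xy_i)(z^\circ)\ne0$ for all $i$.

Take $C=C_k$. For features of the other components, $\theta_i^s=0$. For features of component $k$, (4) gives $X\theta_i^s=0$. Thus
$$E+\operatorname{span}\{\theta_i^s:\kappa(i)=k,\ s<m\}$$
is preserved by $X$ and has dimension at most $n+m^2$. By (6), it contains $W_{m-1}$, and hence $RW_{m-1}$. Now (5) and Lemma B.2 give
$$\rho_k\le K+(n+m^2)+n+m(m-1)\le3n+2m^2,$$
contradicting (1). ∎

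**(5) Proof of Corollary 3.1.** If $\rho_k=\infty$ at $z^\circ$, Lemma B.1(b) gives the same at all nearby points. The analytic renderer keeps its size there. Theorem 3.2 then applies to any rendered candidate, with $m,n$ large enough for both representations. The converse is Theorem 3.1. ∎

### B.4 Theorem 3.3 (identifiability)

Let $T$ be the set of isolated components, and let $w_1,\dots,w_K$ be the columns of $J_g(z^\circ)$. By Theorem 3.2, we can permute and scale the codes so that row $k$ of $J_h(z^\circ)$ is $\mathbf e_k^\top$ for every $k\in O$. The same then holds for $Q=J_h(z^\circ)^{-1}$. The columns of $J_{\tilde g}=J_gQ$ are
$$\tilde w_j=\mathbf 1_{j\in O}\,w_j+\sum_{t\in T}Q_{tj}w_t .$$
The terms on the right have disjoint supports. For $j\in O$, the support of $\tilde w_j$ therefore contains that of $w_j$. Since $w_j$ overlaps some other $w_i$, necessarily with $i\in O$, the column $\tilde w_j$ is not isolated. So $\tilde g$ has at most $|T|$ isolated components.

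Suppose equality holds. Then every $\tilde w_j$ with $j\in T$ is isolated. Column $j$ of $Q$ has a nonzero entry in some row $t\in T$. At a pixel in the support of $w_t$, the row of $J_{\tilde g}$ is a nonzero multiple of row $t$ of $Q$. Isolation forces this row to be a multiple of $\mathbf e_j^\top$. Distinct $j$ give distinct $t$, so every row of $Q$ has exactly one nonzero entry. Hence $J_h(z^\circ)=PS$. Conversely, permuting and scaling columns preserves the number of isolated ones.

For linear $h$, this finishes the proof. In general, the matrices $PS$ form a closed subset of the invertible matrices, on which $P$ is locally constant. If $J_h$ has this form on a dense set, it has it everywhere with a single permutation. Integration along segments in $\mathcal Z$ gives $h_j(z)=\varphi_j(z_{\pi(j)})$. ∎

**Smooth DMA generators are rendered.** This observation is close to the fact that compositional decoders are additive [5]. Work on an open box, and suppose that $\partial_kg_l(a)\ne0$. Within the slice $\{z_k=a_k\}$, the set where $\nabla g_l=\nabla g_l(a)$ is closed. It is also open, since DMA makes $g_l$ a function of $z_k$ alone near each of its points. So $\partial_kg_l\ne0$ on the whole slice. Slices for different components intersect, so DMA allows only one such $k$ per pixel. Thus $g$ is $(L,K+L)$-rendered, with $\Phi(z,u)=u$.

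### B.5 Proposition 3.1 (conditions for richness)

**(1)** The traversal and its first $r$ derivatives are algebraically independent over $\mathbb R$. Apply Lemma B.1(a).

**(2)** Take $C=C_k$. By Lemma B.1(a), the elements $\theta_i^s$ with $\kappa(i)=k$ and $s\le r$ are linearly independent. The common kernel of the $\nu_l(z^\circ)$ is the column space of $J_g(z^\circ)$. Visibility therefore gives an $l$ for which $\eta=\sum_{\kappa(i)=k}b_{li}\theta_i^0\ne0$. By (6), $\eta\in W+E$.

Up to terms of lower order, $\partial_k^s\eta$ equals $\sum_{\kappa(i)=k}b_{li}\theta_i^s$. Hence $\eta,\dots,\partial_k^r\eta$ are independent, and (5) gives $\rho_k\ge\dim W\ge r+1-n$.

**(3)** The functions $t^ae^{\mu t}$ are linearly independent for distinct pairs $(a,\mu)$. Hence $t$ and the $e^{\mu_{iq}t}$ are algebraically independent. By the Vandermonde determinant, $\gamma_i,\dots,\gamma_i^{(r)}$ are an invertible linear transform of $e^{\mu_{i0}t},\dots,e^{\mu_{ir}t}$.

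**(4)** There are countably many rational polynomials, so the Taylor coefficients $a_{i\beta}$ are almost surely algebraically independent over $\mathbb Q$. Extend them to a transcendence basis of $\mathbb R$ over $\mathbb Q$, and write $\zeta=z-z^\circ$.

Suppose that a nonzero real polynomial $P$ vanishes on $\zeta$ and the derivatives $\partial^\alpha\gamma_i$, and choose it of least degree. Its coefficients are algebraic over finitely many basis elements. For all but finitely many $(i,\beta)$, the derivation $\partial/\partial a_{i\beta}$ of $\mathbb R$ therefore kills them. Applying it coefficientwise to the relation gives
$$\sum_\alpha P_{i\alpha}\,\partial^\alpha\zeta^\beta=0,$$
where $P_{i\alpha}\in F$ is the evaluated partial derivative of $P$ with respect to $\partial^\alpha\gamma_i$.

After division by $\zeta^\beta$, this reads $\sum_\alpha P_{i\alpha}\zeta^{-\alpha}(\beta)_\alpha=0$, with falling factorials $(\beta)_\alpha$. This polynomial in $\beta$ vanishes at all but finitely many multi-indices, so every $P_{i\alpha}$ is zero. By minimality of the degree, $P$ involves only $\zeta$, which is impossible. ∎

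### B.6 Theorem 3.4 (objects)

Take $C=\mathbb R$. The derivation of (6) and its analogue for the candidate is unchanged, with elements $\theta_i^\alpha$ and $\tilde\theta_i^\alpha$ now indexed by multi-indices on the feature's block.

Fix a true block $B$. We show that its coordinate subspace lies in the span of one block of rows of $J_h(z^\circ)$. Suppose not. A real vector space is not a finite union of proper subspaces, so some row vector $\lambda\ne0$ supported on $B$ lies in none of these spans. Let $X_1,\dots,X_{K-1}$ be derivatives along a basis of $\ker\lambda$, and put $R=F[X_1,\dots,X_{K-1}]$.

For each candidate block $\tilde B$, the matrix $(X_ay_j)_{a<K,\,j\in\tilde B}$ has rank $|\tilde B|$ at $z^\circ$, and hence over $F$. By (4), each $\tilde\theta_i^{\alpha+\mathbf e_j}$ is then an $F$-combination of the $X_a\tilde\theta_i^\alpha$. So $\tilde E+\operatorname{span}\{\tilde\theta_i^\alpha\}$ is a finitely generated $R$-module. Since $R$ is Noetherian, its submodule $W$ equals $RW_r$ for some $r$.

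On the true side, freeness makes the $\theta_i^\alpha$ a basis of their span $N$. Let $N'$ have basis $t^0,t^1,\dots$, with $\partial_jt^s=\lambda_jt^{s+1}$. Every nonzero stable subspace of $N'$ is infinite-dimensional. Choose a visible feature $i$ of $B$, and define a linear map $\chi:N\to N'$ by
$$\chi(\theta_i^\alpha)=\lambda^\alpha t^{|\alpha|},\qquad \chi(\theta_{i'}^\alpha)=0\quad(i'\ne i).$$
It commutes with all $\partial_j$. The space $\chi(N\cap E)$ is stable and finite-dimensional, hence zero. We can therefore extend $\chi$ by zero on $E$.

By visibility, $\chi(\omega_l)=b_{li}t^0\ne0$ for some $l$, so $\chi(W)$ is infinite-dimensional. But $X_at^s=0$, so $\chi(RW_r)\subset\operatorname{span}\{t^0,\dots,t^r\}$. This is a contradiction.

The true coordinate subspaces and the candidate's row spaces are two direct decompositions of $\mathbb R^K$, and the first refines the second. If the second has at least as many nonzero summands, they coincide. ∎

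### B.7 Proposition 4.1 (concept directions)

Work in the coordinates $z$, and put $\mu=\lambda D$.

Suppose that $\mu$ is not a multiple of any $\mathbf e_k^\top$. Then $\ker\mu$ contains a direction $X$ with all entries nonzero. Apply Lemma B.2 to $(z,g)$, with $C=\mathbb R$ and $y=z$. Modulo the $dz_j$, the space $W$ is spanned by all $d(\partial^\alpha g_l)$, and $RW_{m-1}$ is spanned by the $d(X^s\partial^\alpha g_l)$ with $|\alpha|<m$. Hence $\tau(\lambda)\le n+m(m-1)$.

Now suppose that $\mu$ is a multiple of $\mathbf e_k^\top$. The base field in the definition of $\tau$ lies in the field generated over $C_k$ by $w$, all $(\partial^\beta\Phi)(w)$, and the $\gamma_i^{(s)}$ with $\kappa(i)=k$ and $s<m$. That field has transcendence degree at most $n+m^2$ over $C_k$. Thus $\rho_k^{\rm lin}\le\tau(\lambda)+n+m^2$, and (1) gives $\tau(\lambda)>n+m^2$. ∎
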